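# Sharp Error Bounds and Optimal Weights for Federated Learning with Discrepancy-Aware Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how aggregation weights affect the optimization error of federated averaging (FedAvg) on smooth non-convex losses. Ye et al. (2023) bounded this error in terms of dataset sizes and discrepancy levels, and derived the FedDisco weights from their bound. That bound is void for most weights and has no matching lower bound. Under the same assumptions, we prove a stronger bound that is finite for all weights, and we compute the worst-case error floor of every weight vector exactly. We also determine the finite-time worst-case error up to absolute constants. This characterization covers all weights except those that cannot bring the error below a fixed fraction of the smallest discrepancy level. Minimizing it gives order-optimal weights, which cap each dataset size at a multiple of the square root of the discrepancy. With $K$ clients, these weights can need $\Omega(\sqrt K)$ times fewer rounds than every rule of the FedDisco form.

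## 1. Introduction

In federated learning (FL), clients train on private data and a server averages their models (McMahan et al., 2017). When the clients hold different distributions, the weights of this average determine where training can stall, how far the local models drift, and how much noise remains. The usual weights are proportional to dataset size.

Ye et al. (2023) proposed to use each client's discrepancy level as well. Their main theorem bounds the error of FedAvg with general weights, and minimizing a surrogate of this bound favors clients with small discrepancy. However, minimizing an upper bound identifies the best weights only if the bound is tight at every competing weight vector. To our knowledge, no published non-convex analysis has this property. The bound of Wang et al. (2020) is known to be tight on a particular example, and that of Koloskova et al. (2020) concerns equal weights and a single heterogeneity parameter.

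In this paper, we fix the size, discrepancy and weight of every client, and determine the worst-case error for that federation. We then optimize over the weights. Our contributions are:

1. We prove an error bound that implies the theorem of Ye et al., constants included, and is finite for all weights and all learning rates in their range (Theorem 4.5).
2. We give a five-term bound with a matching lower bound. For dataset-size weights, it is tight for all values of the parameters (Theorem 4.6 and Corollary 4.7).
3. We compute the exact worst-case error of every weight vector in the limit of small learning rates (Theorem 4.8).
4. We find order-optimal weights and their round complexity (Theorem 4.9). Even for equal weights, this improves the bound of Koloskova et al. by a factor of up to $\sqrt K$.

## 2. Background of Federated Learning

There are $K$ clients. Client $k$ has a loss $F_k$, a relative dataset size $n_k>0$ with $\sum_kn_k=1$, and a discrepancy level $d_k\ge0$. The global objective is $F=\sum_kn_kF_k$. Given weights $p_k\ge0$ with $\sum_kp_k=1$, round $t=0,\dots,T-1$ of FedAvg has three steps:

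1. Every client receives the global model $w^t$.
2. Client $k$ takes $\tau$ SGD steps on $F_k$ with learning rate $\eta>0$ and returns the result $w_k^{t,\tau}$.
3. The server sets $w^{t+1}=\sum_kp_kw_k^{t,\tau}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Unmarked norms are Euclidean. We write $x_\pm=\max\{\pm x,0\}$ and $n(I)=\sum_{k\in I}n_k$.

## 3. Motivating Observations

Two informal observations guide the analysis.

**The cost of reweighting is an $\ell_1$ quantity.** Take equal sizes and equal discrepancies, and move a fraction $\alpha$ of the total weight to one client. Ye et al. measure this change by $2K\|n-p\|^2=2\alpha^2(K-1)$, and their bound is void once this number reaches one. Yet the aggregated gradient changes by at most $2\alpha\max_k\|\nabla F_k\|$, whatever $K$ is.

**Reweighting can cost more than the drift it removes.** Removing weight $\alpha$ from client $k$ reduces the drift by at most about $\eta\tau L\alpha\|\nabla F_k\|$, where $L$ is the smoothness constant. It can also change the aggregated gradient by $\alpha\|\nabla F_k\|$. Both effects are linear in $\alpha$, and the second is larger when $\eta\tau L\le1/2$. This suggests that any large worst-case gain from reweighting must come from noise reduction.

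## 4. Theoretical Analysis

We first bound the error from above, then show that the bound is attained, and finally minimize it over the weights.

**Optimization error upper bound.** We use the four assumptions of Ye et al. (2023).

**Assumption 4.1 (Smoothness).** Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Gap).** $F(w^0)-\inf F\le\Delta$.

**Assumption 4.3 (Unbiased Gradient and Bounded Variance).** Stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across clients and steps.

**Assumption 4.4 (Bounded Dissimilarity).** For a constant $B>0$ and $\zeta_k:=\sqrt{Bd_k}$, all $k$ and $w$ satisfy $\|\nabla F_k(w)\|^2\le\|\nabla F(w)\|^2+\zeta_k^2$.

As in their theorem, $\eta\tau L\le1/2$ throughout. Define
$$
\gamma=\eta\tau,\qquad u=\eta L(\tau-1),\qquad R=\frac{\Delta}{\gamma T}+\eta L\sigma^2\|p\|^2,\qquad G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2 .
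$$
With $W_D=2K\|n-p\|^2$ and $A=2\tau(\tau-1)\eta^2L^2$, the bound proved in their appendix is
$$
\Big(1-W_D-\frac{2A}{1-A}\Big)G^2\le 2R+\frac{W_D}{K}\sum_k\zeta_k^2+\frac{2\eta^2L^2\sigma^2(\tau-1)+2A\sum_kp_k\zeta_k^2}{1-A}.\tag{1}
$$

For $s\ge0$, let
$$
\mathcal B(s)=\{b\in\mathbb R^K:\ \langle n,b\rangle=s,\ b_k^2\le s^2+\zeta_k^2\ \text{for all }k\},\qquad \phi(s)=\min_{b\in\mathcal B(s)}\langle p,b\rangle .
$$
Thus $\phi(s)$ is the smallest aggregated slope compatible with a true slope $s$.

**Theorem 4.5 (Optimization bound for all weights).** *Let $\theta=\frac35u$ and $\nu=\frac89\eta L\sigma\sqrt{\tau-1}$. Under Assumptions 4.1–4.4, the following hold for every $p$.*

*(a) For every $c\ge\gamma L$,*
$$
G^2\le2cR+\Big(c\nu+\sum_k\big(|n_k-cp_k|+c\theta p_k\big)\sqrt{G^2+\zeta_k^2}\Big)^2.\tag{2}
$$
*The case $c=1$ implies (1).*

*(b) With $Y=G+\sum_kp_k\zeta_k$,*
$$
G\phi(G)\le R+G(\theta Y+\nu)+\frac{\gamma L}2\big((1+\theta)Y+\nu\big)^2.\tag{3}
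$$
*In particular, $G^2\lesssim R+\nu^2+(\max_kp_k/n_k)\sum_kn_k\zeta_k^2$.*

*Proof.* See Appendix A.2. ∎

**Matching lower bound.** Fix all numerical parameters and define the worst-case error
$$
\mathcal E=\sup\ \min_{0\le t<T}\mathbb E\|\nabla F(w^t)\|^2 .
$$
The supremum is over dimensions, losses, stochastic gradients and initial points that satisfy the assumptions. For $c\ge0$, put
$$
\beta_c=\sum_k|n_k-cp_k|\zeta_k,\qquad \delta_c=\|n-cp\|_1,\qquad \mu_c=1-\delta_c-\tfrac35\gamma L(3+\delta_c).
$$
The discrepancies enter the sharp bound through
$$
\beta(p)=\min_{c\ge0}\beta_c\qquad\text{and}\qquad Z(p)=\sum_kp_k\zeta_k-\max_kp_k\zeta_k .
$$
Let $\zeta_{\min}$ and $\zeta_{\max}$ be the extreme values of $\zeta_k$. Let $\zeta_{\rm med}$ be the largest $z$ with $n(\{k:\zeta_k\ge z\})\ge1/2$.

**Theorem 4.6 (Sharp optimization bound).** *Let*
$$
\Phi=\underbrace{\frac{\Delta}{\eta\tau T}}_{T_1}+\underbrace{\beta(p)^2}_{T_2}+\underbrace{\eta L\sigma^2\|p\|^2}_{T_3}+\underbrace{\eta^2L^2\sigma^2(\tau-1)}_{T_4}+\underbrace{\eta^2L^2(\tau-1)^2Z(p)^2}_{T_5}.
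$$

*(a) If $c$ minimizes $\beta_c$ and $\mu_c>0$, then $\mathcal E\le\min\{2L\Delta,\ 18\Phi/\mu_c^2\}$.*

*(b) For every $p$,*
$$
\mathcal E\gtrsim\min\big\{L\Delta,\ T_1+\min\{T_2,\zeta_{\rm med}^2\}+T_3+T_4+T_5\big\}.
$$
*If $\beta(p)\zeta_{\max}\le L\Delta$, then also $\mathcal E\gtrsim\min\{L\Delta,\Phi\}$.*

**Corollary 4.7.** *Suppose that $p=n$, or that $\zeta_{\min}>0$ and $\beta(p)\le\zeta_{\min}/20$. Then, for all values of the other parameters,*
$$
\mathcal E\asymp\min\{L\Delta,\Phi\}.
$$
*Every other $p$ has $\mathcal E\gtrsim\min\{L\Delta,\zeta_{\min}^2\}$ for all $\eta$ and $T$. Consequently, every $p$ satisfies*
$$
\min\{\mathcal E,\zeta_{\min}^2\}\asymp\min\{\Phi,L\Delta,\zeta_{\min}^2\}.
$$

*Proof of Theorem 4.6 and Corollary 4.7.* See Appendix A.3. ∎

The terms $T_1$, $T_3$ and $T_4$ already appear in (1), and the theorem shows that they are necessary. The two discrepancy terms are smaller than their counterparts in (1). In the first example of Section 3, $T_2$ is smaller by a factor of order $K$. The term $T_5$ involves a first moment of the $\zeta_k$ in place of a second moment, and it omits the largest contribution.

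**Exact error floor.** For small learning rates we obtain the exact constant, with no condition on the weights.

**Theorem 4.8 (Exact worst case).** *Fix $n,\zeta,p,L,\sigma,\tau$. Let $S(r)=\max\{s\ge0:s\phi(s)\le r\}$ and $\epsilon_\star=S(0)$. Then*
$$
\epsilon_\star=\max\Big\{s\ge0:\ \min_{c\ge0}\sum_k|n_k-cp_k|\sqrt{s^2+\zeta_k^2}\ \ge s\Big\}.\tag{4}
$$

*(a) Fix $\Delta$ with $2L\Delta\ge\epsilon_\star\sqrt{\epsilon_\star^2+\zeta_{\max}^2}$. Then $\mathcal E\ge\epsilon_\star^2$ for all $\eta$ and $T$. Moreover, $\mathcal E\to\epsilon_\star^2$ as $\eta\to0$ and $\eta T\to\infty$.*

*(b) If $\eta\to0$, $\Delta\to\infty$ and $\Delta/(\eta\tau T)\to r>0$, then $\mathcal E\to S(r)^2$.*

*Proof.* See Appendix A.4. ∎

This theorem shows that Theorem 4.6(a) needs a condition on the weights. For $K=2$, $p=(0,1)$ and $\zeta_1=\zeta_2=1$, we have $\beta(p)\le1$. However, $b=(s/n_1,0)$ gives $\epsilon_\star^2\ge n_1^2/(1-n_1^2)$, which is unbounded as $n_1\to1$.

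It also shows that the factor $K$ in $W_D$ is needed. Ye et al. include this factor in their appendix but omit it in their main text. Take equal sizes, $\zeta_k=1$, and $p$ uniform on half of the clients. Setting $b_k=0$ on that half and $b_k=2s$ elsewhere gives $\epsilon_\star^2\ge1/3$. Without the factor $K$, their bound would tend to $2/(K-2)$.

**Upper bound minimization.** Fix an accuracy $0<\epsilon\le\min\{\zeta_{\rm med}/4,\sqrt{L\Delta}\}$. Since $\sum_kn_k\zeta_k\ge2\epsilon$, there is a $\lambda>0$ such that
$$
a_k=\min\{\lambda n_k,\ \zeta_k/\epsilon\}\qquad\text{satisfies}\qquad\langle n,a\rangle=1.\tag{5}
$$
We call $K_\epsilon=\|a\|^2$ the effective number of clients.

**Theorem 4.9 (Optimal aggregation weights).** *Let $\tau\ge2$ and*
$$
M=1+\frac{Z(n)+\sigma/\sqrt\tau}{\epsilon}+\frac{\sigma^2}{\tau K_\epsilon\epsilon^2},\qquad T_\epsilon=\frac{L\Delta}{\epsilon^2}M .
$$

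*(a) If $T\ge T_\epsilon$, then $p=a/\|a\|_1$ and $\eta=1/(16\tau LM)$ give $\mathcal E\le(100\epsilon)^2$.*

*(b) If $T\le T_\epsilon$, then all weights $p$ and all $\eta\le1/(2\tau L)$ give $\mathcal E\gtrsim\epsilon^2$.*

*Moreover, $1/\|n\|^2\le K_\epsilon\le16K$. Part (a) also holds for $p=n$, with $1/\|n\|^2$ in place of $K_\epsilon$.*

*Proof.* See Appendix A.6. ∎

## 5. FL with Discrepancy-Capped Weights

### 5.1. Framework

**Discrepancy collection.** As in FedDisco, each client reports its dataset size and $d_k$ once.

**Aggregation weight determination.** The server solves the monotone scalar equation (5) and sets
$$
p_k\propto\min\{n_k,\ \kappa\sqrt{d_k}\},\qquad \kappa=\frac{\sqrt B}{\lambda\epsilon}.\tag{6}
$$

**Training and aggregation.** FedAvg then runs unchanged with these weights.

### 5.2. Discussions

**When reweighting helps.** Compared with dataset-size weights, the optimal weights improve only the last term of $M$. If $\sigma=0$ or the sizes are equal, dataset-size weights are therefore already order-optimal. Otherwise, the gain comes from capping large clients whose discrepancy is small enough that doing so adds little bias.

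**Comparison with FedDisco.** The FedDisco family is $p_k\propto(n_k-a_0d_k+b_0)_+$ for constants $a_0,b_0$. Appendix A.7 gives a federation on which every member of this family needs $\Omega(\sqrt K)$ times as many rounds as (6) in the worst case.

**Comparison with the standard rate.** For equal sizes and weights, the bound of Koloskova et al. (2020) is $T_\epsilon$ with $K$ in place of $K_\epsilon$ and $(\frac1K\sum_k\zeta_k^2)^{1/2}$ in place of $Z(n)$. The quantity $Z(n)$ is never larger than this root mean square. If one client has $\zeta_k=K$ and the others have $\zeta_k=1$, then $Z(n)\le1$, while the root mean square is at least $\sqrt K$.

## 6. Related Works

### 6.1. Convergence of Local Training

Karimireddy et al. (2020) and Koloskova et al. (2020) give the standard non-convex bounds for FedAvg under gradient dissimilarity. Luo et al. (2025) improve them under additional curvature assumptions. Z. Wang et al. (2026) treat equal weights and partial participation without a dissimilarity bound.

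For convex losses and function-value error, lower bounds are due to Woodworth et al. (2020a,b), Glasgow et al. (2022) and Patel et al. (2026). M. Wang (2026) computes exact worst cases for quadratic clients. Drori and Shamir (2020) prove stationarity lower bounds for SGD on one machine.

We borrow two mechanisms from this literature. An asymmetric piecewise quadratic turns noise into bias (Woodworth et al., 2020a; Glasgow et al., 2022). Unequal curvatures turn heterogeneity into drift (Karimireddy et al., 2020; Woodworth et al., 2020b). Our constructions must also work for prescribed sizes, discrepancies and weights, and satisfy Assumption 4.4 at every point.

### 6.2. Choice of Aggregation Weights

The closest work is Ye et al. (2023). Under a related assumption, Wang et al. (2020) obtain an error floor proportional to $\chi^2=\sum_k(n_k-p_k)^2/p_k$. By Cauchy–Schwarz, $\beta(p)^2\le\chi^2\sum_kp_k\zeta_k^2$, and $\beta(p)$ stays finite when a client is dropped.

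Rodio et al. (2023) and Scaman et al. (2023) study bias–variance trade-offs in the weights for strongly convex problems. Kuruzov et al. (2026) model clients as independent random distortions of one hidden objective. For that different target, the optimal weights decrease with the distortion. The duality behind (5) is an instance of the modulus-of-continuity principle for linear estimation (Donoho, 1994).

## 7. Conclusions

Under the assumptions of Ye et al. (2023), we obtained a sharp error bound for weighted FedAvg, its exact error floor, and order-optimal aggregation weights.

For weights with $\mu_c\le0$, we have finite bounds and the exact small-step limit, but no finite-time characterization above the level $\zeta_{\min}^2$. Our lower bounds concern the iterates of FedAvg with fixed weights and a constant learning rate. They do not address other algorithms, constant-factor gains, or the test accuracies reported for FedDisco.

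## A. Theoretical Analysis

### A.1. Preliminaries

For random sequences, write $\langle x,y\rangle_*=\frac1T\sum_{t<T}\mathbb E\langle x^t,y^t\rangle$, with norm $\|\cdot\|_*$. All second moments below are finite by Assumptions 4.1 and 4.3. Let $g^t=\nabla F(w^t)$, $g_k^t=\nabla F_k(w^t)$ and $G_k=\|g_k\|_*$. Then
$$
\|g\|_*=G,\qquad G_k\le\sqrt{G^2+\zeta_k^2}\le G+\zeta_k .
$$

For any $z_k\ge0$, linear programming duality gives
$$
\max\{\langle n,b\rangle:\ |b_k|\le z_k,\ \langle p,b\rangle\le0\}=\min_{c\ge0}\sum_k|n_k-cp_k|z_k.\tag{7}
$$

The set $\mathcal B(s)$ is compact and contains $(s,\dots,s)$. Passing to convergent subsequences of minimizers shows that $\phi$ is lower semicontinuous. For $0\le\alpha\le1$ we have $\alpha\mathcal B(s)\subseteq\mathcal B(\alpha s)$, so
$$
\phi(\alpha s)\le\alpha\phi(s).\tag{8}
$$
Let $\rho=\max_kp_k/n_k$ and $Q^2=\rho\sum_kn_k\zeta_k^2$. Every $b\in\mathcal B(s)$ satisfies $sb_k\le s^2+\zeta_k^2/2$. Since $s\langle p,b\rangle=\rho s^2-\sum_k(\rho n_k-p_k)sb_k$, we obtain
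$$
s\phi(s)\ge s^2-Q^2/2.\tag{9}
$$
Hence the maximum defining $S(r)$ exists.

For $s>0$, rescaling $b$ shows that $\phi(s)\le0$ exactly when the value of (7) with $z_k=\sqrt{s^2+\zeta_k^2}$ is at least $s$. This proves (4). A maximizer in (7) with $z_k=\zeta_k$ lies in $\mathcal B(\beta(p))$, so $\beta(p)\le\epsilon_\star$.

The following lemma is proved in Appendix A.5. We write $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$.

**Lemma A.1.** *Let $x_\tau$ be the result of $\tau$ local steps of client $k$ from a fixed point $w$, and let $h_k=(w-\mathbb Ex_\tau)/\gamma$. Then*
$$
\|h_k-\nabla F_k(w)\|\le\theta\|\nabla F_k(w)\|+\nu,\qquad \operatorname{Var}x_\tau\le2\tau\eta^2\sigma^2 .
$$

### A.2. Proof of Theorem 4.5

Define $h^t$ by $\mathbb E[w^{t+1}\mid w^t]=w^t-\gamma h^t$, and let $g_p=\sum_kp_kg_k$. Lemma A.1 and the triangle inequality give
$$
\|h-g_p\|_*\le\theta\sum_kp_kG_k+\nu.\tag{10}
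$$
The clients are independent given $w^t$. Smoothness and the variance bound of Lemma A.1 therefore give
$$
\mathbb E[F(w^{t+1})\mid w^t]\le F(w^t)-\gamma\langle g^t,h^t\rangle+\frac{L\gamma^2}2\|h^t\|^2+L\tau\eta^2\sigma^2\|p\|^2 .
$$
Taking expectations, summing over $t$ and dividing by $\gamma T$ yields
$$
\langle g,h\rangle_*-\frac{\gamma L}2\|h\|_*^2\le R.\tag{11}
$$

#### A.2.1. Part (a)

For $c\ge\gamma L$, inequality (11) gives
$$
G^2-\|g-ch\|_*^2=2c\langle g,h\rangle_*-c^2\|h\|_*^2\le2cR .
$$
Since $g-ch=\sum_k(n_k-cp_k)g_k-c(h-g_p)$, it follows from (10) that
$$
G^2\le2cR+\Big(c\nu+\sum_k\big(|n_k-cp_k|+c\theta p_k\big)G_k\Big)^2.\tag{12}
$$
This implies (2).

To deduce (1), let $z_k=\sqrt{G^2+\zeta_k^2}$. We have $A\ge2u^2$ and $\frac9{50}+\frac{64}{81}<1$. Cauchy–Schwarz thus gives
$$
2\Big(\sum_k|n_k-p_k|z_k\Big)^2\le\frac{W_D}K\sum_kz_k^2,\qquad
\Big(\theta\sum_kp_kz_k+\nu\Big)^2\le A\sum_kp_kz_k^2+\eta^2L^2\sigma^2(\tau-1).
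$$
Insert these into (2) with $c=1$, using $(x+y)^2\le2x^2+2y^2$. The result is (1) with every factor $1/(1-A)$ replaced by $1$, which implies (1).

#### A.2.2. Part (b)

We may assume $G>0$. The numbers $b_k=\langle g,g_k\rangle_*/G$ form a vector in $\mathcal B(G)$, so $\langle g,g_p\rangle_*\ge G\phi(G)$. Also $\|g_p\|_*\le\sum_kp_kG_k\le Y$. Substituting these bounds and (10) into (11) gives (3).

Finally, $Y\le G+Q$, $\theta\le0.3$ and $\gamma L\le1/2$. After we replace $Y$ by $G+Q$, the coefficient of $G^2$ on the right of (3) is at most $0.3+1.3^2/4<3/4$. By (9),
$$
G^2\lesssim R+G(Q+\nu)+(Q+\nu)^2 .
$$
Hence $G^2\lesssim R+\nu^2+Q^2$. ∎

### A.3. Proof of Theorem 4.6 and Corollary 4.7

#### A.3.1. Upper bound

Smoothness gives $\|\nabla F(w^0)\|^2\le2L\Delta$, so $\mathcal E\le2L\Delta$.

Take any $c$ with $\mu_c>0$. Since $|1-c|\le\delta_c$, we have $\gamma L\le c\le2$. For any client $j$, the identity $n_jg_j=g-\sum_{k\ne j}n_kg_k$ gives
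$$
\sum_kn_kG_k\le G+2\sum_{k\ne j}n_kG_k\le3G+2\sum_{k\ne j}n_k\zeta_k .
$$
We also have $cp_k\le n_k+|n_k-cp_k|$ and $\sum_k|n_k-cp_k|G_k\le\delta_cG+\beta_c$. Take square roots in (12) and apply these three bounds. The coefficient of $G$ on the right is $\delta_c+\theta(3+\delta_c)\le1-\mu_c$, so
$$
\mu_cG\le2\sqrt R+2\nu+(1+\theta)\beta_c+2\theta\sum_{k\ne j}n_k\zeta_k.\tag{13}
$$
If $j$ maximizes $p_j\zeta_j$, then
$$
Z(n)\le\sum_{k\ne j}n_k\zeta_k\le cZ(p)+\beta_c.\tag{14}
$$
Inequality (14) holds for every $c\ge0$. For a minimizer $c$ of $\beta_c$, we obtain
$$
\mu_cG\le2\sqrt{T_1+T_3}+2\sqrt{T_4}+2\sqrt{T_2}+\tfrac{12}5\sqrt{T_5}\le\sqrt{18\Phi}.
$$
This proves part (a). For part (b), we construct one-dimensional instances and specify the losses by their derivatives.

#### A.3.2. Attaining $T_1$

We use the following fact twice.

(∗) Suppose that gradients are exact, that $F_k'=b_k$ on $[0,\infty)$, and that $F_k'\le b_k$ on $\mathbb R$ whenever $b_k>0$. Then $w^t\ge0$ implies $w^{t+1}\ge w^t-\gamma\langle p,b\rangle$.

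Indeed, a client with $b_k\le0$ stays in $[0,\infty)$ and moves by exactly $-\gamma b_k$. A client with $b_k>0$ moves left by at most $\gamma b_k$.

For $z>0$, let $\chi_z(x)=(1-Lx_-/z)_+$. Given $s>0$ and $b\in\mathcal B(s)$, set $z=\|b\|_\infty$ and $F_k'=b_k\chi_z$. Then $F'=s\chi_z$, and Assumptions 4.1 and 4.4 hold. Start at $w^0=\gamma T\langle p,b\rangle_+$. By (∗), all iterates stay in $[0,\infty)$, where $F'=s$. The initial gap is $sw^0+sz/(2L)$. Therefore
$$
\gamma Ts\langle p,b\rangle_++\frac{s\|b\|_\infty}{2L}\le\Delta\quad\Longrightarrow\quad\mathcal E\ge s^2.\tag{15}
$$
Taking $b=(s,\dots,s)$ and $s^2=\Delta/(\gamma T+\frac1{2L})$ gives $\mathcal E\ge\frac12\min\{T_1,L\Delta\}$.

#### A.3.3. Attaining $T_2$

Suppose first that $0<\beta(p)\zeta_{\max}\le L\Delta$. Applying (15) to a maximizer in (7) with $z_k=\zeta_k$ gives $\mathcal E\ge T_2$.

Without this condition, we show that
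$$
\mathcal E\ge s^2/36,\qquad s=\min\{\epsilon_\star,\zeta_{\rm med},\sqrt{L\Delta}\}.\tag{16}
$$
This suffices because $\epsilon_\star\ge\beta(p)$.

Assume $s>0$. By (8), there is $b\in\mathcal B(s)$ with $\langle p,b\rangle\le0$. Let $H=\{k:\zeta_k\ge s\}$, so that $n(H)\ge1/2$. Outside $H$ we have $|b_k|\le\sqrt2s$. Hence
$$
\bar b=\frac1{n(H)}\sum_{k\in H}n_kb_k\in[0,4s].
$$
Define
$$
F_k'=\tfrac16b_k\chi_s\quad(k\notin H),\qquad F_k'=\tfrac16\big(b_k-\bar b(1-\chi_s)\big)\quad(k\in H).
$$
These derivatives are $L$-Lipschitz and $F'=s\chi_s/6$. The gap at $w^0=0$ is $s^2/(12L)\le\Delta$.

For $k\notin H$, Assumption 4.4 follows from $b\in\mathcal B(s)$. For $k\in H$, it follows from $|F_k'|\le(\sqrt2+4)\zeta_k/6\le\zeta_k$. By (∗) applied to $b/6$, all iterates are nonnegative. There $F'=s/6$, which proves (16).

#### A.3.4. Attaining $T_3$

Give every client the loss $Lx^2/2$ and independent $\mathcal N(0,\sigma^2)$ gradient noise. With $\omega=(1-\eta L)^{2\tau}$,
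$$
\mathbb E(w^{t+1})^2=\omega\,\mathbb E(w^t)^2+(1-\omega)V,\qquad V=\frac{\eta^2\sigma^2\|p\|^2}{1-(1-\eta L)^2}\ge\frac{T_3}{2L^2}.
$$
Start with $(w^0)^2=\min\{V,\Delta/L\}$. Then $\mathbb E(w^t)^2\ge(w^0)^2$ for all $t$, so $\mathcal E\ge\min\{T_3/2,L\Delta\}$.

#### A.3.5. Attaining $T_4$

Assume $T_4>0$, and put $q=1-\eta L/2$. Give every client the derivative $f'(x)=\frac L2x+\frac L4|x|$ and Gaussian noise. Its local iterates satisfy
$$
x_{r+1}=x_r-\eta f'(x_r)+\eta\sigma\xi_r,
$$
where the $\xi_r$ are independent standard normal variables.

Fix $1\le r<\tau$. Condition on $x_0$ and on the component of $(\xi_0,\dots,\xi_{r-1})$ orthogonal to the all-ones vector. Then $x_r$ is a continuous increasing function of the standard normal variable $X=\sum_{j<r}\xi_j/\sqrt r$. Its slope is at least
$$
\frac{\eta\sigma}{\sqrt r}\sum_{j<r}(1-\eta L)^j\ge\frac{\eta\sigma\sqrt r}2 .
$$
Since $\mathbb E|X-y|\ge\sqrt{2/\pi}$ for every $y$, we get $\mathbb E|x_r|\ge\eta\sigma\sqrt r/3$.

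The means satisfy $\mathbb Ex_{r+1}=q\,\mathbb Ex_r-\frac{\eta L}4\mathbb E|x_r|$. Therefore
$$
\mathbb Ex_\tau\le q^\tau\mathbb Ex_0-\frac{\eta^2L\sigma}{12}\sum_{r<\tau}q^{\tau-1-r}\sqrt r
\le q^\tau\mathbb Ex_0-(1-q^\tau)\frac{\eta\sigma\sqrt{\tau-1}}{12}.
$$
The last step uses Chebyshev's sum inequality and $\frac1\tau\sum_{r<\tau}\sqrt r\ge\frac12\sqrt{\tau-1}$.

Let $m=\min\{\eta\sigma\sqrt{\tau-1}/12,\sqrt{\Delta/L}\}$ and $w^0=-m$. The gap is $Lm^2/8\le\Delta$. Aggregation preserves the common mean, so $\mathbb Ew^t\le-m$ for all $t$. Since $|f'(x)|\ge L|x|/4$, we conclude that $\mathcal E\ge L^2m^2/16\gtrsim\min\{T_4,L\Delta\}$.

#### A.3.6. Attaining $T_5$

Assume $T_5>0$. Write $Z=Z(p)$, and now let $H=\{k:\zeta_k\ge Z/2\}$. For every $j$ we have $\sum_{k\in H\setminus\{j\}}p_k\zeta_k\ge Z/2$.

For a set $I$, write $P_I=\sum_{k\in I}p_k\zeta_k$ and $N_I=\sum_{k\in I}n_k\zeta_k$. Split $H$ into $I$ and $J$ by adding each client in turn to the part with smaller $P$. Then $|P_I-P_J|\le\max_{k\in H}p_k\zeta_k$, so $P_I,P_J\ge Z/4$. Name the parts so that $P_I/N_I\le P_J/N_J$.

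With $y=Z/8$, set
$$
b_k=\frac{yN_J}{P_JN_I}\zeta_k\quad(k\in I),\qquad b_k=-\frac y{P_J}\zeta_k\quad(k\in J),\qquad b_k=0\quad(k\notin H).
$$
These numbers satisfy
$$
|b_k|\le\zeta_k/2,\qquad\langle n,b\rangle=0,\qquad\sum_{k\in I}p_kb_k\le y,\qquad\sum_{k\in J}p_kb_k=-y .
$$
Let $q=1-\eta L/2$ and $\vartheta=1-\frac1\tau\sum_{r<\tau}q^r$. For $r<\tau$ we have $q^r\ge3/4$, and hence $1-q^r\ge\frac38r\eta L$. Thus $\vartheta\ge3u/16$.

Put $s=\min\{\vartheta y,\sqrt{L\Delta}\}$ and $\psi_z(x)=(z-\frac L2x_-)_+$. Define
$$
F_k'=\psi_s+\psi_{b_k}\quad(k\in I),\qquad F_k'=\psi_s+b_k\quad(k\in J).
$$
Give each client outside $H$ the loss $\sum_{k\in H}n_kF_k/n(H)$, which then equals $F$.

All derivatives are $L$-Lipschitz. Assumption 4.4 is trivial outside $H$, and on $H$ it holds because $|F_k'|\le s+\zeta_k/2\le\zeta_k$. We have $F'\le\psi_s$ everywhere and $F'=s$ on $[0,\infty)$. The gap at $w^0=0$ is therefore at most $s^2/L\le\Delta$.

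Use exact gradients and consider the first round. A client $k\notin I$ has $F_k'\le s+b_k$, so it ends at or above $-\gamma(s+b_k)$. For $k\in I$, let
$$
\ell_r=-\eta rs-\frac{2b_k}L(1-q^r).
$$
Then $F_k'(\ell_r)\le s+b_kq^r$, so $\ell_r-\eta F_k'(\ell_r)\ge\ell_{r+1}$. The map $x\mapsto x-\eta F_k'(x)$ is nondecreasing. By induction, this client ends at or above $\ell_\tau=-\gamma(s+(1-\vartheta)b_k)$. Averaging gives
$$
w^1\ge-\gamma\big(s+(1-\vartheta)y-y\big)\ge0 .
$$
The map $w^t\mapsto w^{t+1}$ is also nondecreasing, so $w^t\ge0$ for all $t$. Hence $\mathcal E\ge s^2\gtrsim\min\{T_5,L\Delta\}$.

#### A.3.7. Conclusion

Taking the largest of the five lower bounds proves Theorem 4.6(b).

For Corollary 4.7, take $c=1$ if $p=n$, and any minimizer of $\beta_c$ otherwise. Since $\delta_c\zeta_{\min}\le\beta_c$, both cases of the hypothesis give $\delta_c\le1/20$. Hence $\mu_c\ge1/30$. Both cases also give $\beta(p)\le\zeta_{\rm med}$, so the two parts of Theorem 4.6 match.

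For every other $p$, we have $\beta(p)\ge\zeta_{\min}/20$. Then $\Phi\gtrsim\zeta_{\min}^2$, and part (b) gives $\mathcal E\gtrsim\min\{L\Delta,\zeta_{\min}^2\}$. Together with $\mathcal E\le2L\Delta$, this proves the remaining claims. ∎

### A.4. Proof of Theorem 4.8

Formula (4) was proved in Appendix A.1.

Consider any sequence of instances with $\eta\to0$ and $\Delta/(\gamma T)\to r\ge0$. Then $R\to r$, while $\theta$, $\nu$ and $\gamma$ tend to zero. By Theorem 4.5(b), $G$ stays bounded. By (3) and lower semicontinuity, every limit point $s$ of $G$ satisfies $s\phi(s)\le r$. Thus $\limsup\mathcal E\le S(r)^2$, which is the upper bound in both parts.

For the lower bound in (a), assume $\epsilon_\star>0$. Apply (15) with $s=\epsilon_\star$ and a vector $b$ attaining $\phi(s)\le0$.

For (b), fix $0<s<S(r)$. By (8), $s\phi(s)\le(s/S(r))^2r<r$. Since $\Delta\to\infty$ and $\Delta/(\gamma T)\to r$, a vector attaining $\phi(s)$ eventually satisfies the condition in (15). Hence $\liminf\mathcal E\ge s^2$. Letting $s\uparrow S(r)$ completes the proof. ∎

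### A.5. Proof of Lemma A.1

Let $D_r=\mathbb E\|x_r-w\|$. The gradient noises are martingale differences, so the sum of the first $r$ has expected norm at most $\sigma\sqrt r$. Smoothness gives
$$
D_r\le\eta r\|\nabla F_k(w)\|+\eta\sigma\sqrt r+\eta L\sum_{j<r}D_j .
$$
Define $V_r=\sqrt r+\eta L\sum_{j<r}V_j$. By induction,
$$
LD_r\le\big((1+\eta L)^r-1\big)\|\nabla F_k(w)\|+\eta L\sigma V_r .
$$
Since $\|h_k-\nabla F_k(w)\|\le\frac L\tau\sum_{r<\tau}D_r$, it remains to average the two coefficients.

For the first coefficient,
$$
\frac1\tau\sum_{r<\tau}\big((1+\eta L)^r-1\big)=\frac1\tau\sum_{j\ge2}\binom\tau j(\eta L)^{j-1}\le u\sum_{j\ge2}\frac{2^{2-j}}{j!}=4\big(\sqrt e-\tfrac32\big)u\le\theta .
$$

For the second, let $\bar V=\frac1\tau\sum_{r<\tau}V_r$. Concavity of the square root gives
$$
\sum_{r<\tau}\sqrt r\le\tfrac23(\tau-1)^{3/2}+\tfrac12\sqrt{\tau-1}\le\tfrac23\tau\sqrt{\tau-1}.
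$$
The sequence $V_r$ is increasing, so Chebyshev's sum inequality yields
$$
\bar V\le\tfrac23\sqrt{\tau-1}+\frac{\eta L}\tau\sum_{j<\tau}(\tau-1-j)V_j\le\tfrac23\sqrt{\tau-1}+\frac u2\bar V .
$$
As $u\le1/2$, we get $\bar V\le\frac89\sqrt{\tau-1}$. This proves the first claim.

For the variance, recall that $\operatorname{Var}x=\frac12\mathbb E\|x-x'\|^2$ for an independent copy $x'$. The map $x\mapsto x-\eta\nabla F_k(x)$ is $(1+\eta L)$-Lipschitz, and the noise is conditionally centered. Therefore
$$
\operatorname{Var}x_{r+1}\le(1+\eta L)^2\operatorname{Var}x_r+\eta^2\sigma^2 .
$$
It follows that $\operatorname{Var}x_\tau\le\eta^2\sigma^2\sum_{r<\tau}e^{r/\tau}\le2\tau\eta^2\sigma^2$. ∎

### A.6. Upper Bound Minimization: Proof of Theorem 4.9

Write $v=\sigma^2/\tau$.

**Part (a).** Let $c=\|a\|_1/\lambda$, so that $cp_k=a_k/\lambda\le n_k$. Let $C=\{k:a_k<\lambda n_k\}$. On $C$ we have $a_k=\zeta_k/\epsilon$, and hence
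$$
\beta_c\le\sum_{k\in C}n_k\zeta_k\le\epsilon\langle n,a\rangle=\epsilon .
$$
The clients in $C$ with $\zeta_k\ge4\epsilon$ thus have total size at most $1/4$. All clients with $\zeta_k<4\epsilon$ have total size at most $1/2$. Therefore $\delta_c=1-c\le3/4$.

Also $K_\epsilon\le\lambda\langle n,a\rangle=\lambda$, so
$$
\|p\|^2=\frac{K_\epsilon}{c^2\lambda^2}\le\frac{16}{K_\epsilon}.
$$
Since $\|p\|^2\ge1/K$, this gives $K_\epsilon\le16K$. Cauchy–Schwarz in (5) gives $K_\epsilon\ge1/\|n\|^2$.

With $\gamma L=1/(16M)$ and $T\ge T_\epsilon$, we have
$$
\mu_c\ge\tfrac1{10},\qquad R\le17\epsilon^2,\qquad 2\nu+2\theta Z(n)\le2\gamma L\big(\sqrt v+Z(n)\big)\le\epsilon/8 .
$$
Apply (13) with $j$ maximizing $n_j\zeta_j$. It gives $G\le10(2\sqrt{17}+1.3+\frac18)\epsilon\le100\epsilon$. The same computation with $c=1$ proves the statement for $p=n$.

**Part (b).** If $\epsilon_\star\ge\epsilon/2$, the claim follows from (16). Otherwise, (4) provides a $c\ge0$ with
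$$
\sum_k|n_k-cp_k|\sqrt{\epsilon^2/4+\zeta_k^2}<\epsilon/2 .
$$
Hence $\delta_c<1$, $c<2$ and $\beta_c<\epsilon/2$. Since $0\le a_k\le\zeta_k/\epsilon$, we have $|1-c\langle p,a\rangle|\le\beta_c/\epsilon<1/2$. Thus $\langle p,a\rangle\ge1/4$. Cauchy–Schwarz and (14) now give
$$
\|p\|^2\ge\frac1{16K_\epsilon},\qquad Z(n)\le2Z(p)+\frac\epsilon2 .
$$

If $\gamma LM\le4$, then $T_1\ge\epsilon^2/4$. Otherwise, since $\gamma L\le1/2$, at least one of the following cases occurs. In the first two we use $\tau-1\ge\tau/2$.

- If $\gamma LZ(n)>\epsilon$, then $T_5\ge(3\epsilon/16)^2$.
- If $\gamma L\sqrt v>\epsilon$, then $T_4\ge\epsilon^2/2$.
- If $\gamma Lv>K_\epsilon\epsilon^2$, then $T_3\ge\epsilon^2/16$.

In every case, Theorem 4.6(b) and $\epsilon^2\le L\Delta$ give $\mathcal E\gtrsim\epsilon^2$. ∎

### A.7. Separation from the FedDisco Family

Fix a sufficiently small absolute constant $\alpha\in(0,1/16]$ and an integer $m\ge1/\alpha$. Take $K=1+m+m^2$ clients in three groups, with equal sizes within each group:

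- one client of size $\alpha$;
- $m$ clients of total size $1-2\alpha$;
- $m^2$ clients of total size $\alpha$.

Let $\zeta_k=1$ for all $k$, $L\Delta=1$, $\tau\ge2$, $v=\sigma^2/\tau\ge m^2$ and $\epsilon=4\alpha$.

The first and third groups contribute at most $2\alpha/\epsilon=1/2$ to $\langle n,a\rangle$. The entries of $a$ in the second group therefore sum to at least $m/2$, so $K_\epsilon\ge m/4$. By Theorem 4.9(a), the weights (6) reach $\mathcal E\le(100\epsilon)^2$ in $O(v/m)$ rounds.

Since the discrepancies are equal, every FedDisco rule has the form $p_k\propto(n_k+x)_+$ for some real $x$.

- If $x>1/K$, the third group has weight at least $m^2/(2K)\ge1/3$. In (7), take $b_k=-1$ on that group and $b_k=1/2$ elsewhere. This gives $\beta(p)\ge1/4$, so $\mathcal E\gtrsim1$ for every $T$. For small $\alpha$, the target is never reached.
- If $x\le1/K$, the largest client has weight at least $\alpha/2$. Then $T_1+T_3\ge2\sqrt{T_1T_3}\ge\alpha\sqrt{v/T}$. By Theorem 4.6(b), reaching the target requires $T=\Omega(v)$.

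Every such rule therefore needs $\Omega(m)=\Omega(\sqrt K)$ times as many rounds as (6). ∎
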